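# Optimal monotone bounds for the trust-region multiplier on arbitrary subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lukšan, Matonoha and Vlček proved that the Lagrange multipliers of a trust-region subproblem restricted to expanding Krylov subspaces are nondecreasing. With a Euclidean trust region, this property can fail for every preconditioner that is not a multiple of the identity. We extend the theorem to arbitrary subspaces. From the action of the matrix on a subspace, and optional bounds on its spectrum, we compute the exact infimum and supremum of the multipliers compatible with these data. The resulting intervals are nested. On a Krylov subspace, if no upper spectral bound is used, the lower end is the Krylov multiplier. When the multiplier is positive, the optimally shifted matrix is positive definite and condition number bounds are supplied, the lower end can be made to converge at the preconditioned conjugate gradient rate, up to a polylogarithmic initial cost. The new shift also preserves the global convergence of the shifted Steihaug-Toint method.

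**Keywords:** Unconstrained optimization, trust-region subproblems, Lagrange multipliers, Krylov subspaces, preconditioning, matrix completion.

## 1 Introduction

A trust-region method for minimizing a smooth function $F:\mathcal R^n\to\mathcal R$ obtains its steps from subproblems

$$\text{minimize}\quad Q(d)=\tfrac12 d^TBd+g^Td\quad\text{subject to}\quad \|d\|\le\Delta. \tag{1}$$

Here $B$ is symmetric and possibly indefinite, $g\ne0$, $\Delta>0$, and the norm is Euclidean. A vector $d$ solves (1) if and only if, for some $\lambda\ge0$,

$$(B+\lambda I)d=-g,\quad B+\lambda I\succeq0,\quad \|d\|\le\Delta,\quad \lambda(\Delta-\|d\|)=0, \tag{2}$$

see [15]. The multiplier is unique, and we write $\lambda=\lambda(B)$. We denote by $\lambda_V$ the multiplier of (1) restricted to a subspace $V$. For the Krylov subspace $\mathcal K_k=\operatorname{span}\{g,Bg,\dots,B^{k-1}g\}$ we abbreviate it to $\lambda_k$.

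The main theorem of Lukšan, Matonoha and Vlček [12, Theorem 3], see also [13], states that

$$\lambda_k\le\lambda_l\quad\text{for } k\le l. \tag{3}$$

A few Lanczos steps therefore give a number $\tilde\lambda\in[0,\lambda]$, which they use to shift the method of Steihaug [17] and Toint [18]. Cartis, Gould and Lange [3] proved the analogue of (3) for regularized quadratic functions. Jia and Wang [10] bounded $\lambda-\lambda_k$ in terms of the condition number of $B+\lambda I$. Two-sided bounds for secular functions by Gauss and Gauss-Radau quadrature go back to Golub and von Matt [7], see also [6].

All these results use unpreconditioned Krylov subspaces. The Lanczos method of [8] admits a preconditioner, but the preconditioner then defines the norm in (1) and so changes the problem. For this reason the shift in [12] is computed without preconditioning, even when the step itself is preconditioned. Other methods keep the norm and use sequential subspace minimization [4], [9], Riemannian preconditioning [14] or extended Krylov subspaces [1]. On a general subspace, however, $\lambda_V$ need not be a lower bound for $\lambda$.

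In this paper, we construct for every subspace $V$ two numbers $\underline\lambda(V)$ and $\overline\lambda(V)$, computable from $\dim V$ products with $B$. They have the following properties.

- They enclose $\lambda$, they are monotone in $V$, and no better bounds follow from the same data. The upper bound is finite only if a lower spectral bound is supplied.
- If no upper spectral bound is used, then $\underline\lambda(\mathcal K_k)=\lambda_k$. Thus (3) is a special case.
- Suppose that $\lambda>0$ and $A=B+\lambda I\succ0$. Let $C$ be a preconditioner, and let bounds $\operatorname{cond}(C^{-1}A)\le\kappa$ and $\operatorname{cond}(A)\le K$ be known, with $2\le\kappa\le K$. Then $O(\sqrt\kappa\,(\log^3K+\log(1/\varepsilon)))$ products with $B$ and solves with $C$ give $\lambda-\underline\lambda(V)\le\varepsilon/\|A^{-1}\|$. The Krylov multipliers can need a number of steps of order $\sqrt K$ even when $\kappa$ is bounded.

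Two ingredients are classical. Comparing all matrices compatible with given products is the viewpoint of information-based complexity [16], [19]. The description of these matrices as a matrix interval is due to Krein [11], see also [2]. The remaining task is to find the extreme multipliers over this interval. The matrix order does not identify them, because $t\mapsto t^{-2}$ is not operator monotone.

Section 2 contains the main theorem and the algorithm based on it. The rate of convergence is proved in Section 3 and global convergence in Section 4. Examples are given in Section 5 and concluding remarks in Section 6. Exact arithmetic is assumed throughout. For a matrix with positive eigenvalues, $\operatorname{cond}$ denotes the ratio of the largest to the smallest.

## 2 Multiplier bounds on arbitrary subspaces

Fix $-\infty\le m<M\le\infty$ such that the eigenvalues of $B$ lie in $(m,M)$. The choice $m=-\infty$, $M=\infty$ requires no spectral information. The matrices compatible with the action of $B$ on a subspace $V\neq\{0\}$ form the convex set

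$$\mathcal B(V)=\{B'=B'^T:\ B'v=Bv\ \ \forall v\in V,\ \text{ the eigenvalues of } B' \text{ lie in } [m,M]\}.$$

Three lemmas precede the main theorem. The first compares a multiplier with a trial shift. The second describes the images of a vector under a matrix interval. The third describes the solutions of all compatible shifted systems.

**Lemma 1** *Let $B'$ be symmetric and $\mu\ge0$. Here $g=0$ is allowed.*

*(a) If $\mu>\lambda(B')$, then $B'+\mu I\succ0$ and $\|(B'+\mu I)^{-1}g\|<\Delta$.*

*(b) If $B'+\mu I\succeq0$, $(B'+\mu I)v=-g$ and $\|v\|\le\Delta$, then $\lambda(B')\le\mu$. The inequality is strict if, in addition, $\mu>0$, $B'+\mu I\succ0$ and $\|v\|<\Delta$.*

*(c) The multiplier is continuous in $B'$, and $\lambda(B')\le\|B'\|+\|g\|/\Delta$.*

**Proof.** If $A\succeq0$ and $\delta>0$, then $\|(A+\delta I)^{-1}A\|<1$. Taking $A=B'+\lambda(B')I$ gives (a). If $\lambda(B')>\mu$ in (b), the choice $A=B'+\mu I$ shows that the solution of (2) has norm less than $\Delta$. This contradicts $\lambda(B')>0$. Under the additional assumptions, $\lambda(B')=\mu$ would give $d=v$ and the same contradiction.

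A positive multiplier satisfies $\lambda(B')\Delta=\|B'd+g\|$, which gives the bound in (c). Continuity follows from this bound, from uniqueness of the multiplier, and from the fact that (2) is preserved under limits. □

**Lemma 2** *Let $h,z$ be vectors and $G\succ0$.*

*(a) There is a symmetric $P$ with $0\preceq P\preceq G^{-1}$ and $Pz=h$ if and only if $h^TGh\le h^Tz$.*

*(b) There is a symmetric $P\succeq0$ with $Pz=h$ if and only if $h=0$ or $h^Tz>0$. In the latter case one can take $P\succ0$.*

**Proof.** If $0\preceq P\preceq G^{-1}$, then $PGP\preceq P$, which proves necessity in (a). Necessity in (b) is clear.

For sufficiency take $P=0$ if $h=0$, and $P=hh^T/h^Tz$ otherwise. In (a), the latter choice gives $\|G^{1/2}PG^{1/2}\|=h^TGh/h^Tz\le1$. In (b), adding $I-zz^T/z^Tz$ makes $P$ positive definite and does not change $Pz$. □

Let $k=\dim V<n$, and let $(Z\ \,Y)$ be an orthogonal matrix such that the columns of $Z$ span $V$. We work in this basis and put

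$$T=Z^TBZ,\quad R=Y^TBZ,\quad g_1=Z^Tg,\quad g_2=Y^Tg.$$

Define

$$B[X]=\begin{pmatrix}T&R^T\\R&X\end{pmatrix},\qquad S(s)=sI+R(T-sI)^{-1}R^T .$$

The Schur complement of $T-sI$ in $B[X]-sI$ is $X-S(s)$. Hence $\mathcal B(V)$ consists of the matrices $B[X]$ with $S(m)\preceq X\preceq S(M)$, where an inequality is omitted if its argument is infinite.

Let $\theta$ be the smallest eigenvalue of $B[S(M)]$ if $M<\infty$, and of $T$ if $M=\infty$. Every $B'\in\mathcal B(V)$ has an eigenvalue not exceeding $\theta$. Therefore $m<\theta$ and

$$\lambda(B')\ge\mu_0:=\max(0,-\theta)\qquad\forall B'\in\mathcal B(V).$$

For $\mu>\mu_0$ we have $T+\mu I\succ0$, and we define

$$y(\mu)=-(T+\mu I)^{-1}g_1,\qquad r(\mu)=-g_2-Ry(\mu),$$

$$d(\mu,z)=\begin{pmatrix}y(\mu)-(T+\mu I)^{-1}R^Tz\\ z\end{pmatrix}.$$

Thus $y$ is the Galerkin solution of the shifted system and $r$ is its residual. With $s=\max(m,-\mu)$, put

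$$N=S(s)-S(-\mu),\qquad G=(S(M)-S(s))^{-1},$$

where $G=0$ if $M=\infty$. If $M<\infty$, then $G\succ0$ because $s<\theta$. Finally, let

$$E(\mu)=\{z:\ (r-Nz)^TG(r-Nz)\le(r-Nz)^Tz\}. \tag{4}$$

If $\mu\le-m$, then $N=0$ and $E(\mu)$ is a half-space or the whole space. If $\mu>-m$, then $N\succeq(m+\mu)I\succ0$ and $E(\mu)$ is an ellipsoid, possibly a single point.

**Lemma 3** *Let $\mu>\mu_0$. Let $\mathcal D(\mu)$ be the set of all solutions $v$ of the systems $(B'+\mu I)v=-g$ with $B'\in\mathcal B(V)$ and $B'+\mu I\succeq0$. The closure of $\mathcal D(\mu)$ is $\{d(\mu,z):z\in E(\mu)\}$.*

**Proof.** The matrices in question are $B[S(s)+P]$, where $P\succeq0$ and, if $M<\infty$, $P\preceq G^{-1}$. Eliminating the first block shows that $v$ solves the system if and only if $v=d(\mu,z)$ and $(N+P)z=r$. The last equation reads $Pz=h$ with $h=r-Nz$. For $M<\infty$, the assertion is now Lemma 2(a).

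For $M=\infty$, Lemma 2(b) shows that the attainable $z$ are those with $h=0$ or $h^Tz>0$, whereas $E(\mu)=\{z:h^Tz\ge0\}$. If $r=0$, the two sets coincide, since $N=0$ or $N\succ0$. If $r\ne0$, the concave function $h^Tz=r^Tz-z^TNz$ is positive at small positive multiples of $r$. The set where it is positive is then dense in $E(\mu)$. □

We now define

$$\underline\varphi(\mu)=\min_{z\in E(\mu)}\|d(\mu,z)\|,\qquad \overline\varphi(\mu)=\sup_{z\in E(\mu)}\|d(\mu,z)\|,$$

$$\underline\lambda(V)=\inf\{\mu>\mu_0:\underline\varphi(\mu)<\Delta\},\qquad \overline\lambda(V)=\inf\{\mu>\mu_0:\overline\varphi(\mu)\le\Delta\}, \tag{5}$$

with $\inf\emptyset=\infty$. For $V=\mathcal R^n$, both numbers are defined to be $\lambda$.

Let $\dot r=R(T+\mu I)^{-1}y$ be the derivative of $r$, and let $H=I+R(T+\mu I)^{-2}R^T$. Then

$$\|d(\mu,z)\|^2=\|y\|^2-2\dot r^Tz+z^THz. \tag{6}$$

If $m=-\infty$ and $M=\infty$, the constraint in (4) is $r^Tz\ge0$. Lagrangian duality then gives the closed form

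$$\underline\varphi(\mu)^2=\|y\|^2-\min_{t\ge0}\,(\dot r+tr)^TH^{-1}(\dot r+tr). \tag{7}$$

**Theorem 1** *Let $B$ be symmetric with eigenvalues in $(m,M)$, and let $V\subset W$ be arbitrary nonzero subspaces of $\mathcal R^n$.*

*(a) The bounds are nested:*

$$0\le\underline\lambda(V)\le\underline\lambda(W)\le\lambda\le\overline\lambda(W)\le\overline\lambda(V).$$

*(b) The bounds are exact:*

$$\underline\lambda(V)=\inf_{B'\in\mathcal B(V)}\lambda(B'),\qquad \overline\lambda(V)=\sup_{B'\in\mathcal B(V)}\lambda(B').$$

*Every number strictly between them is the multiplier of some $B'\in\mathcal B(V)$.*

*(c) If $M=\infty$, then $\underline\lambda(V)\le\lambda_V$, with equality when $V$ is a Krylov subspace $\mathcal K_k$.*

*(d) Let $m=-\infty$, $M=\infty$, $V\ne\mathcal R^n$ and $\lambda_V>\mu_0$. Then $\lambda_V\le\lambda(B')$ for all $B'\in\mathcal B(V)$ if and only if, at $\mu=\lambda_V$, either $r=0$ or $\dot r=-tr$ for some $t\ge0$.*

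**Proof.** We begin with (b), and we may assume $V\neq\mathcal R^n$. Denote the infimum and the supremum by $\lambda_-$ and $\lambda_+$. Both are at least $\mu_0$.

If $\mu>\lambda_-$, then Lemma 1(a) supplies a vector in $\mathcal D(\mu)$ of norm less than $\Delta$, so $\underline\varphi(\mu)<\Delta$. Conversely, let $\mu>\mu_0$ and $\underline\varphi(\mu)<\Delta$. By Lemma 3, $\mathcal D(\mu)$ contains such a vector, and Lemma 1(b) gives $\lambda_-\le\mu$. Hence $\underline\lambda(V)=\lambda_-$.

If $\mu>\lambda_+$, then all vectors in $\mathcal D(\mu)$ have norm less than $\Delta$ by Lemma 1(a), so $\overline\varphi(\mu)\le\Delta$. Conversely, let $\mu>\mu_0$ and $\overline\varphi(\mu)\le\Delta$. Then $E(\mu)$ is bounded, so $\mu>-m$. Every $B'\in\mathcal B(V)$ therefore satisfies $B'+\mu I\succ0$ and $\|(B'+\mu I)^{-1}g\|\le\Delta$, and Lemma 1(b) gives $\lambda_+\le\mu$. Hence $\overline\lambda(V)=\lambda_+$.

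The intermediate values are attained because $\mathcal B(V)$ is convex and the multiplier is continuous. This proves (b). Assertion (a) follows from $B\in\mathcal B(W)\subset\mathcal B(V)$.

For (c), note that $M=\infty$ implies $0\in E(\mu)$, and so $\underline\varphi(\mu)\le\|y(\mu)\|$. Lemma 1 applied to $T$ and $g_1$ gives

$$\lambda_V=\inf\{\mu>\mu_0:\|y(\mu)\|<\Delta\}.$$

Thus $\underline\lambda(V)\le\lambda_V$. By (b), increasing $m$ cannot decrease $\underline\lambda(V)$, so it suffices to prove equality for $m=-\infty$.

Let $V=\mathcal K_k$, where we may assume $\dim V=k$. In the Lanczos basis, $T$ is tridiagonal, $g_1=\|g\|e_1$, $g_2=0$, and only the last column of $R$ can be nonzero. Cramer's rule gives $r(\mu)=u/\det(T+\mu I)$ with a constant vector $u$. Consequently

$$\dot r=-t\,r,\qquad t=\operatorname{trace}(T+\mu I)^{-1}>0 .$$

Formula (7) reduces to $\underline\varphi=\|y\|$, and $\underline\lambda(\mathcal K_k)=\lambda_k$.

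For (d), put $\mu=\lambda_V$, so that $\|y\|=\Delta$. If $r=0$, the vector $d(\mu,0)$ has norm $\Delta$ and solves $(B'+\mu I)v=-g$ for every $B'\in\mathcal B(V)$. Lemma 1(a) then excludes $\lambda(B')<\mu$. If $\dot r=-tr$ with $t\ge0$, then $\underline\varphi(\mu)=\Delta$ by (7), and Lemmas 1(a) and 3 exclude it again.

In the remaining case, $r\ne0$ and (7) gives $\underline\varphi(\mu)<\Delta$. Hence some $z$ satisfies $r^Tz>0$ and $\|d(\mu,z)\|<\Delta$. Choose $P\succ0$ with $Pz=r$ by Lemma 2(b), and put $B'=B[S(-\mu)+P]$. Then $B'+\mu I\succ0$ and $(B'+\mu I)d(\mu,z)=-g$. Lemma 1(b) gives $\lambda(B')<\mu$. □

Parts (a) and (c) contain (3), which was not used in the proof. Part (d) shows that $\lambda_V$ cannot take the place of $\underline\lambda(V)$ once a preconditioner is present.

**Corollary 2** *Let $C\succ0$ not be a multiple of $I$. There are $B$, $g$ and $\Delta$ such that $\lambda_V>\lambda$ for $V=\operatorname{span}\{C^{-1}g\}$.*

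**Proof.** Let $Z$ be a unit vector that is not an eigenvector of $C$, and put $g=-CZ$. Then $g_1<0$ and $g_2\ne0$. Prescribe $T=1$, $\Delta=-g_1/2$ and $R=-g_2/(2\Delta)$. We obtain $\lambda_V=1>\mu_0$, $r(1)=-g_2/2\ne0$ and $\dot r(1)=r(1)/2$. Theorem 1(d) supplies the required matrix. □

We add three remarks.

First, (5) involves only small problems. Let $U$ be the span of $g_2$ and the columns of $R$, so that $\dim U\le k+1$. The matrices $N$, $G$, $H$ leave $U$ invariant and are multiples of the identity on its orthogonal complement, and $r,\dot r\in U$. Thus (4) and (6) depend only on the component of $z$ in $U$ and on the length of the remainder. Each finite value of $\underline\varphi$ or $\overline\varphi$ is obtained by projection onto a half-space or from a trust-region problem, in at most $k+2$ variables. All data come from $Z$, $BZ$ and $g$. The proof of (b) shows that each test in (5) changes its outcome at most once, so bisection applies.

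Second, let $V=\mathcal K_k$ and let $m$, $M$ be finite. The matrices $B[S(M)]$ and $B[S(m)]$ then represent the two Gauss-Radau rules. The known signs of the remainders for $(t+\mu)^{-2}$, see [6], show that these matrices attain the two bounds. Theorem 1 therefore also extends the Gauss-Radau bounds to arbitrary subspaces.

Third, consider minimizing $Q(d)+(\sigma/p)\|d\|^p$ with $\sigma>0$ and $p>2$. The optimality conditions are the first two in (2) together with $\|d\|=\Delta(\lambda)$, where $\Delta(\mu)=(\mu/\sigma)^{1/(p-2)}$, see [3]. This function is increasing, so Lemma 1(a), (b) hold with $\Delta(\mu)$ in place of $\Delta$. The multiplier is again locally bounded and continuous. Theorem 1 holds with the same replacement and the same proof, and it contains the monotonicity theorem of [3].

The shift in the method of [12] can now be taken from any available products with $B$.

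**Algorithm 2.1** *The shifted Steihaug-Toint method with an arbitrary subspace.*

**Step 1:** *Choose a subspace $V$, for example the span of a few preconditioned conjugate gradient directions. Compute $Z$ and $BZ$.*

**Step 2:** *Compute $\tilde\lambda=\underline\lambda(V)$ from (5).*

**Step 3:** *Apply at least one step of the Steihaug-Toint method with a preconditioner $C\succ0$, starting from zero, to $\tilde Q(d)=Q(d)+\tilde\lambda\|d\|^2/2$ on the Euclidean ball $\|d\|\le\Delta$.*

We always have $0\le\tilde\lambda\le\lambda$, so no shift is made when (1) has an interior solution. If $V\supset\mathcal K_k$, then $\tilde\lambda\ge\lambda_k$.

## 3 Rate of convergence

In this section we write $A_\mu=B+\mu I$ and $A=A_\lambda$. We assume that a preconditioner $C\succ0$ and numbers $2\le\kappa\le K$ are given such that

$$\lambda>0,\qquad A\succ0,\qquad \operatorname{cond}(A)\le K,\qquad \operatorname{cond}(C^{-1}A)\le\kappa. \tag{8}$$

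The multiplier is unknown and $B$ may be indefinite. The matrix $C$ has to be a good preconditioner only at the optimal shift. An *operation* is a product with $B$ or a solve with $C$. Other arithmetic, including the evaluation of (5), is not counted.

We scale the problem so that $\|g\|=\Delta=1$. The solution satisfies $\|Ad\|=\|d\|=1$, and therefore

$$K^{-1}I\preceq A\preceq KI. \tag{9}$$

The next lemma shows that one approximation of $A^{-1}d$ gives a lower bound of second-order accuracy. The vector $A^{-1}d$ is familiar from the eigenvalue formulation of (1) in [5].

**Lemma 4** *If $w\in V$ and $\|Aw-d\|\le\epsilon<1/K$, then $\lambda-\underline\lambda(V)\le K\epsilon^2$.*

**Proof.** Put $u=Aw\ne0$, $\delta=K\epsilon^2$ and $\mu=\lambda-\delta$. From $\|u-d\|^2\le\epsilon^2$ we get $2d^Tu\ge\|u\|^2+1-\epsilon^2$. Hence

$$-g^Tw=d^Tu\ge\sqrt{1-\epsilon^2}\,\|u\|.$$

Since $\delta<1/K$, (9) gives $\|A_\mu w\|=\|(I-\delta A^{-1})u\|\le(1-\epsilon^2)\|u\|$.

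Suppose that $\lambda(B')<\mu$ for some $B'\in\mathcal B(V)$. Then $v=-(B'+\mu I)^{-1}g$ has norm less than one. Since $B'w=Bw$,

$$-g^Tw=v^TA_\mu w<(1-\epsilon^2)\|u\|,$$

a contradiction. Theorem 1(b) completes the proof. □

At a wrong shift the preconditioner may be poor. In that case its failure shows on which side the multiplier lies.

**Lemma 5** *Let $\mu\in\mathcal R$, $f\in\mathcal R^n$ and $0<\tau\le1/2$. In $O(\sqrt\kappa\log(K/\tau))$ operations one can either find $v$ with $\|A_\mu v-f\|\le\tau\|f\|$, or establish one of the inequalities $\lambda>\mu$, $\lambda<\mu$.*

**Proof.** Assume $f\ne0$, and put $\hat A=C^{-1/2}A_\mu C^{-1/2}$ and $\hat f=C^{-1/2}f$. At most $j+1$ preconditioned Lanczos steps give the compression $J$ of $\hat A$ to $\operatorname{span}\{\hat f,\dots,\hat A^j\hat f\}$. Let $\rho_1\le\rho_2$ be the extreme eigenvalues of $J$. The corresponding Ritz vectors, in the original variables, satisfy $p_i^TCp_i=1$ and $p_i^TA_\mu p_i=\rho_i$.

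If $\rho_1\le0$, then $\lambda>\mu$. If $\rho_2>\kappa\rho_1>0$, consider the affine function

$$\ell(\nu)=\kappa\,p_1^TA_\nu p_1-p_2^TA_\nu p_2 .$$

We have $\ell(\mu)<0$, while $\ell(\lambda)\ge0$ by (8). Hence $\lambda-\mu$ has the sign of the computable slope $\kappa\|p_1\|^2-\|p_2\|^2$.

Otherwise the spectrum of $J$ lies in $[\rho_1,\kappa\rho_1]$ with $\rho_1>0$. On this interval, the scaled Chebyshev polynomial $\pi(t)=1-t\phi(t)$ of degree $j$ satisfies $|\pi|\le2q^j$, where $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Put $v=C^{-1/2}\phi(\hat A)\hat f$. Then

$$f-A_\mu v=C^{1/2}\pi(\hat A)\hat f=C^{1/2}\pi(J)\hat f .$$

Since $\operatorname{cond}(C)\le\kappa K\le K^2$, this vector has norm at most $2Kq^j\|f\|$. It remains to choose $j$ with $2Kq^j\le\tau$. □

**Theorem 3** *Assume (8), and let $0<\varepsilon\le1/2$. There is a deterministic procedure that uses*

$$O\big(\sqrt\kappa\,(\log^3K+\log(1/\varepsilon))\big)$$

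*operations and produces a subspace $V$ with*

$$0\le\lambda-\underline\lambda(V)\le\varepsilon/\|A^{-1}\|. \tag{10}$$

*The implied constant is absolute.*

**Proof.** (a) We first show how to shorten an interval $[l,u]$ containing $\lambda$. By (9), we can start with $l=-g^TBg$ and $u=l+K$. Put

$$\omega=\frac{u-l}2\le\frac K2,\qquad \mu=u-\frac\omega2,\qquad \eta=\frac{\omega^2}{64K^3},\qquad j=\lceil\log_2(32K^2)\rceil .$$

Starting from $v_0=0$, use Lemma 5 with $\tau=\eta/K$ to perform the inexact proximal point iteration

$$A_\mu v_{i+1}=-g+\omega v_i+\xi_i,\qquad \|\xi_i\|\le\eta,\qquad 0\le i<j. \tag{11}$$

Stop as soon as an iterate has norm greater than one. Until then $\|-g+\omega v_i\|\le K$, so the stated accuracy is achieved whenever Lemma 5 returns a vector. There are three outcomes.

*Lemma 5 returns an inequality.* We then replace $[l,u]$ by $[l,\mu]$ or $[\mu,u]$.

*Some $\|v_i\|>1$.* We claim that $\lambda>\mu-5\omega/4$. Otherwise $A_\mu\succeq A+(5\omega/4)I$, and (11) gives

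$$v_i=\sum_{t=0}^{i-1}\omega^tA_\mu^{-t-1}(Ad+\xi_{i-1-t}).$$

All matrices here are functions of $A$. Summing the geometric series and using (9), we obtain

$$\|v_i\|\le\Big\|\Big(A+\frac\omega4I\Big)^{-1}A\Big\|+\frac{4\eta}\omega\le1-\frac\omega{4K+\omega}+\frac\omega{16K^3}<1,$$

a contradiction.

*All of $v_1,\dots,v_j$ have norm at most one.* We claim that $\delta:=\lambda-\mu\le\omega/8$. We know that $\delta\le\omega/2$, and we may assume $\delta\ge0$. Let $\Pi$ be the spectral projector of $A_\mu=A-\delta I$ for its nonpositive eigenvalues. Then $\|\Pi A_\mu\|\le\omega/2$. The differences $s_i=v_{i+1}-v_i$ satisfy $A_\mu s_i=\omega s_{i-1}+\xi_i-\xi_{i-1}$ for $1\le i<j$, so

$$\|\Pi s_{i-1}\|\le\tfrac12\|\Pi s_i\|+2\eta/\omega .$$

Since $\|s_{j-1}\|\le2$ and $s_0=v_1$, it follows that $\|\Pi v_1\|\le2^{2-j}+4\eta/\omega$.

The first equation in (11) can be written as

$$d=(I-\delta A^{-1})v_1-A^{-1}\xi_0 .$$

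The norm of $I-\delta A^{-1}$ is at most $1-\delta/K$ on the range of $I-\Pi$, and at most $\delta K\le\omega K/2$ on the range of $\Pi$. Therefore

$$1\le1-\frac\delta K+\frac{\omega K}2\Big(2^{2-j}+\frac{4\eta}\omega\Big)+K\eta .$$

This gives $\delta\le K^2(2^{1-j}\omega+3\eta)\le\omega/16+3\omega/128<\omega/8$.

In each outcome, the new interval has at most $7/8$ of the previous length. Put $\Gamma=64K^2$ and repeat until the length is at most $\Gamma^{-2}/K$. This takes $O(\log K)$ repetitions. Each calls Lemma 5 $O(\log K)$ times, with $\log(1/\tau)=O(\log K)$. The total is $O(\sqrt\kappa\log^3K)$ operations.

(b) Suppose that we know $\mu$ and $0<\beta\le\Gamma^{-2}$ with $0\le\delta=\lambda-\mu\le\beta/K$. Then $\frac34A\preceq A_\mu\preceq A$ and $\|A_\mu^{-1}\|\le4K/3$. By the standard error bound for preconditioned conjugate gradients, $O(\sqrt\kappa\log(K/\beta))$ operations give $v$ and $w$ with

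$$\|A_\mu v+g\|\le\beta/K,\qquad \|A_\mu w-v\|\le(\beta/K)\|v\| .$$

From $A_\mu(v-d)=(A_\mu v+g)+\delta d$ we get $\|v-d\|\le8\beta/3$, and in particular $\|v\|\le5/3$. Moreover,

$$\|Aw-v\|\le\|A_\mu w-v\|+\delta\|w\|\le\Big(\beta+\frac43\beta(1+\beta)\Big)\|v\|\le\frac{40}9\beta .$$

Thus $\|Aw-d\|\le8\beta<1/K$. After $w$ is added to $V$, Theorem 1(a) and Lemma 4 give

$$0\le\lambda-\underline\lambda(V)\le\Gamma\beta^2/K .$$

(c) Apply (b) first with $\mu=l$ from (a) and $\beta_0=\Gamma^{-2}$. Repeat it with $\mu=\underline\lambda(V)$ and $\beta_{i+1}=\Gamma\beta_i^2$, so that $\beta_i=\Gamma^{-1-2^i}$. Stop at the first $i\ge1$ with $\beta_i\le\varepsilon$.

The repetition that uses $\beta_i$ costs $O(\sqrt\kappa\,2^i\log\Gamma)$ operations. These costs sum to $O(\sqrt\kappa\,(\log K+\log(1/\varepsilon)))$. The final error is at most $\varepsilon/K\le\varepsilon/\|A^{-1}\|$. □

Assumption (8) is needed only for the accuracy and the operation count. If it is false, every computed $\underline\lambda(V)$ is still a lower bound for $\lambda$.

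## 4 Global convergence

We next show that Algorithm 2.1 gives sufficient decrease, whatever subspace is used.

**Theorem 4** *Let $d$ be produced by Algorithm 2.1 and let $\chi=\operatorname{cond}(C)$. Then*

$$-Q(d)\ge\underline\sigma\,\|g\|\min\Big(\Delta,\frac{\|g\|}{\|B\|}\Big),\qquad \underline\sigma=\frac{2\chi}{3(\chi+1)^2}\ge\frac1{6\chi}.$$

**Proof.** Put $p=-C^{-1}g/\|C^{-1}g\|$ and $c=-g^Tp/\|g\|\le1$. The Kantorovich inequality gives $c^2\ge4\chi/(\chi+1)^2$. Let $\gamma=\min(\Delta,\|g\|/\|B\|)$. By Theorem 1(a) and Lemma 1(c),

$$\|B+\tilde\lambda I\|\le2\|B\|+\|g\|/\Delta\le3\|g\|/\gamma .$$

The first Steihaug-Toint step minimizes $\tilde Q(tp)$ over $0\le t\le\Delta$, and later steps do not increase $\tilde Q$, see [17]. Taking $t=c\gamma/3$, we obtain

$$-Q(d)\ge-\tilde Q(d)\ge tc\|g\|-\frac{3\|g\|}{2\gamma}t^2=\frac{c^2}6\|g\|\gamma .\qquad\square$$

The corresponding constant in [12, Theorem 4] is $1/(8\chi)$.

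Consider now the outer iteration of [12], with $g_i=\nabla F(x_i)$ and models $Q_i$ with matrices $B_i$. Let $\rho_i=(F(x_i+d_i)-F(x_i))/Q_i(d_i)$. The step is accepted if $\rho_i>0$. Fix $0<\underline\rho<1$ and $0<\underline\beta\le\overline\beta<1$. The radius satisfies $\underline\beta\|d_i\|\le\Delta_{i+1}\le\overline\beta\|d_i\|$ if $\rho_i<\underline\rho$, and $\Delta_{i+1}\ge\Delta_i$ otherwise.

**Corollary 5** *Let $F$ be twice continuously differentiable and bounded below, with bounded second derivatives. Let the steps be computed by Algorithm 2.1, with $\|B_i\|$ and $\operatorname{cond}(C_i)$ bounded. Then the iteration reaches a stationary point or $\liminf_{i\to\infty}\|g_i\|=0$.*

**Proof.** Otherwise $\|g_i\|$ is bounded away from zero. Theorem 4 and Taylor's formula give constants $c_1,c_2>0$ with

$$-Q_i(d_i)\ge c_1\min(\Delta_i,1),\qquad |F(x_i+d_i)-F(x_i)-Q_i(d_i)|\le c_2\|d_i\|^2 .$$

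If $\rho_i<\underline\rho$, then $c_2\|d_i\|^2\ge(1-\underline\rho)c_1\min(\|d_i\|,1)$, so $\|d_i\|$ is at least a fixed positive number. Hence the radii are bounded away from zero.

Each iteration with $\rho_i\ge\underline\rho$ then decreases $F$ by at least a fixed amount, so there are only finitely many. After the last of them, $\Delta_{i+1}\le\overline\beta\Delta_i$ for all $i$. This contradicts the lower bound on the radii. □

## 5 Examples

We give two examples in closed form, both with $m=-\infty$ and $M=\infty$.

**Example 1.** Let $B=\operatorname{diag}(1,9)$, $g=-(1,9)^T$, $C=\operatorname{diag}(1,27)$ and $V=\operatorname{span}\{C^{-1}g\}$. Then $T=1.8$ and $|R|=2.4$. The minimum in (7) is attained at $t=0$, and

$$\|y(\mu)\|^2=\frac{14.4}{(\mu+1.8)^2},\qquad \underline\varphi(\mu)^2=\frac{14.4}{(\mu+1.8)^2+5.76}.$$

Each of the three estimates in the table uses one product with $B$.

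| $\Delta^2$ | Krylov $\lambda_1$ | Restricted $\lambda_V$ | New $\underline\lambda(V)$ | Exact $\lambda$ |
|---|---|---|---|---|
| 1 | 0.153 | 1.995 | 1.139 | 1.157 |
| 2.5 | 0 | 0.600 | 0 | 0 |

The restricted multiplier overshoots in both rows. In the second row it is positive although the solution of (1) is interior.

**Example 2.** Let $n$ be even, $B=\operatorname{tridiag}(-1,2,-1)$, $g=-e_1$ and $\Delta^2=n/6$. The unconstrained minimizer on $\mathcal K_k$ has squared norm

$$\frac{k(2k+1)}{6(k+1)}<\frac k3 .$$

Hence $\lambda_k=0$ for $k\le n/2$. On the other hand, $\|B^{-1}g\|^2\ge5\Delta^2/3$, so $\lambda>0$. Let $b\ge4/(n+1)^2$ be the smallest eigenvalue of $B$. From $\Delta\ge b\|B^{-1}g\|/(b+\lambda)$ we obtain

$$\lambda>\frac{b+\lambda}5=\frac1{5\|A^{-1}\|}.$$

Thus the first $n/2$ Krylov multipliers do not reach the accuracy in (10) for $\varepsilon=1/5$.

To bound $\lambda$ from above, write $2+\lambda=2\cosh\alpha$ with $\alpha>0$. The components of the solution are $\sinh((n+1-i)\alpha)/\sinh((n+1)\alpha)\le e^{-i\alpha}$. Hence

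$$\Delta^2\le\frac1{2\sinh\alpha}\le\frac1{2\sqrt\lambda},$$

which gives $\lambda\le9/n^2$ and $\operatorname{cond}(B^{-1}A)\le1+\lambda/b\le7$. Also $\operatorname{cond}(A)\le(n+1)^2$. For any preconditioner with $\operatorname{cond}(C^{-1}B)$ bounded independently of $n$, Theorem 3 therefore reaches this accuracy in $O(\log^3n)$ operations.

The same example shows that the factor $\sqrt\kappa$ in Theorem 3 is necessary. We use the rotation argument of [16]. Take $C=I$ and $\kappa=K=(n+1)^2$, and consider any deterministic procedure making $k\le n/4$ products. Construct an orthonormal basis $u_1=e_1,u_2,\dots,u_n$ while it runs. At the $i$-th product, choose $u_{2i}$ so that the requested vector lies in $\operatorname{span}\{u_1,\dots,u_{2i}\}$, and choose $u_{2i+1}$ arbitrarily. Answer as for the operator represented by $B$ in this basis.

The requested vectors span a subspace $V$ of the Krylov subspace $\mathcal K_{2k}$ of that operator. Theorem 1 gives $\underline\lambda(V)\le\lambda_{2k}=0$. Hence more than $(\sqrt\kappa-1)/4$ products are needed in the worst case to achieve (10) with $\varepsilon=1/5$.

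## 6 Conclusion

The monotonicity theorem of [12] is the Krylov case of a statement valid on every subspace. The products with $B$ determine an interval of possible multipliers, the ends of this interval are given by (5), and the intervals shrink as the subspace grows. Without spectral information, the lower end is obtained by subtracting a single correction from the squared norm of the Galerkin solution. This correction vanishes on Krylov subspaces. On other subspaces it allows preconditioned, block or recycled directions to be used without overshooting the multiplier.

Theorem 1 covers indefinite matrices and the hard case. The rate in Theorem 3 requires (8), and we do not claim that its term $\log^3K$ is optimal. No numerical experiments are reported, so the practical efficiency of Algorithm 2.1 and its behaviour under rounding errors remain to be examined.
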